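# Replication and the minimax estimation of conditional extreme quantiles under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an extreme quantile of a heavy-tailed distribution can be estimated from $n$ right-censored observations, when a $p$-dimensional covariate is controlled on a regular grid with $r$ replicates per point. The tail satisfies standard regularity conditions. Below a fixed level, the cumulative hazards of the response and of the censoring variable are Hölder in the covariate, with exponents $\sigma_1,\sigma_2\in[0,1]$. For fixed $r$, the minimax error is of the order of the usual tail term plus
$$n^{-\{\max(\sigma_1,\sigma_2)+(r-1)\min(\sigma_1,\sigma_2)\}/p}.$$
This term persists when both tails are exactly Pareto, have known indices and are free of the covariate. We construct an estimator that attains the minimax rate. Estimators that pool a nonrandom window obey a lower bound whose exponent does not improve with $r$. Finally, when replication is bounded, a condition on the oscillation of the quantile function guarantees no rate for any estimator. This disproves the quantile limit theorem stated in the preprint of Ndao, Diop and Dupuy.

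**Keywords:** Conditional extreme quantiles, random censoring, minimax lower bound, fixed design, replicates, moving window.

## 1. Introduction

Let $Y$ be a heavy-tailed response whose distribution depends on a controlled covariate $x$, and let $q(\alpha,x)$ be its conditional quantile of order $1-\alpha$. For very small $\alpha$, this quantile is usually estimated by Weissman's extrapolation [18], which requires the tail index and the probability of exceeding one high threshold. Without censoring, that probability is estimated by a proportion. Gardes, Girard and Lekina [6] show that the resulting moving-window estimator inherits the limit law of the tail index estimator, provided that $\log q(\alpha,\cdot)$ oscillates little over the window. Ndao, Diop and Dupuy [10] adapt the method to censored data by means of a Kaplan-Meier estimator, and state the same conclusion under the same kind of condition. Limit theorems for censored extremes with random covariates have since been obtained in [2, 11, 15], among others. The classical lower bounds [5, 8, 12] concern complete data and are obtained by perturbing the tail. For a Hölder conditional survival function, local Kaplan-Meier estimators attain the uncensored rate up to logarithms [3].

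Under censoring, however, the exceedance probability must be rebuilt from the hazard over the whole range of $Y$. The body of the distribution can therefore limit the accuracy of an extreme quantile, however regular the tail is. In this paper, we find the order of this limit and show that it is governed by the number $r$ of observations at each point of a regular design. Suppose that the bodies of the two distributions are Hölder in the covariate, with exponents at most one. Then the first observation at each point buys the larger of the two exponents, and each further replicate buys exactly the smaller one. We also treat growing $r$ without Hölder regularity, bound from below the error of window estimators, and give a counterexample to [10, Theorem 4.3]. All statement numbers from [10] refer to its preprint version.

To our knowledge, the body term and its dependence on $r$ are new. The accompanying tail term is a routine combination of the arguments of [8] and [14]. For $r=1$, the appearance of the larger exponent agrees with known upper bounds on the remainders of doubly robust estimators in continuous time [19, 20]. Our lower bound is related to the nonidentifiability of dependent censoring [16], and uses moment matching at the design points, as in [17]. Our estimator combines higher-order bias correction [13] with inverse sampling [7].

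Section 2 describes the model and Section 3 the estimators. The minimax results are stated in Section 4 and the counterexample in Section 5. Section 6 discusses their scope. All proofs are in the appendix.

## 2. Model and notations

The design points $x_1,\dots,x_n\in\mathcal X=[0,1]^p$ are nonrandom. We observe $Z_i=\min(Y_i,C_i)$ and $\delta_i=1_{\{Y_i\le C_i\}}$. The variables $Y_i,C_i\ge1$ are mutually independent, with absolutely continuous distribution functions $F(\cdot|x_i)$ and $G(\cdot|x_i)$. Both are heavy-tailed, with tail indices $\gamma_1(x_i)$ and $\gamma_2(x_i)$.

We work on the logarithmic scale. Let $T_i=\log Z_i$ and, for $t\ge0$,
$$\Lambda_1(t|x)=-\log(1-F(e^t|x)),\qquad \Lambda_2(t|x)=-\log(1-G(e^t|x)).$$
The hazards $\lambda_1,\lambda_2$ are the derivatives of these functions in $t$, and $S=e^{-\Lambda_1-\Lambda_2}$ is the survival function of $T$. The density of $(T,\delta)$ is $S\lambda_1$ on $\{\delta=1\}$ and $S\lambda_2$ on $\{\delta=0\}$. A fixed level $\tau>0$ separates the *body* $t<\tau$ from the *tail* $t\ge\tau$.

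The target is $q_n=q(\alpha_n,x_0)$, where $x_0\in(0,1)^p$ is fixed. Except in Section 5, we assume that $0<\alpha_n\le1/n$. The risk of an estimator $\hat q$ is $\mathbb E|\log(\hat q/q_n)|$.

Distinct design points are called *sites*. The *regular design with $r$ replicates* has $r$ observations at each site of $\{\ell,2\ell,\dots,1\}^p$, where $1/\ell$ is an integer. Thus $\ell=(r/n)^{1/p}$. Let $B(x_0,h)$ be the closed Euclidean ball in $\mathcal X$, and let
$$\omega(h)=\sup\left\{\left|\log\frac{q(\alpha,x)}{q(\alpha,x')}\right|:\ \alpha\in(0,1),\ x,x'\in B(x_0,h)\right\}.$$
This quantity dominates the oscillation used in [6, 10].

The symbols $\lesssim$ and $\asymp$ refer to large $n$ and are uniform over the class of models considered. Their constants may depend on $r$ only when $r$ is fixed.

## 3. The proposed estimators

Consider the regular design and a window $B(x_0,h)$ containing $m$ observations. We first estimate $\theta=\Lambda_1(\tau|x_0)$, and then extrapolate.

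### 3.1. Estimation of the hazard accumulated in the body

Let $r$ be fixed and $J=\lceil(\log n)^2\rceil$. For a site $x$ in the window, write $(T_1,\delta_1),\dots,(T_r,\delta_r)$ for its replicates, and put $x^{(k)}=x+(k\ell,0,\dots,0)$.

We divide the following sites into $r+1$ disjoint *streams*. For $1\le l\le r+1$ and $1\le i\le J$, let $(T_{l,i},\delta_{l,i})$ be the first replicate at $x^{(l+(r+1)(i-1))}$. Define
$$I_{l,i}(t)=\prod_{j<i}1_{\{T_{l,j}<t\}},\qquad W_l(t)=\sum_{i=1}^JI_{l,i}(t),\qquad Q_l(t)=\prod_{j=1}^l\left(1-1_{\{T_j\ge t\}}W_j(t)\right),$$
where $l\le r$ in the last formula and empty products equal one. Thus $W_l(t)$ is the number of trials, capped at $J$, needed to find an individual at risk at time $t$ in stream $l$. It estimates $1/S(t|x)$. Set
$$V(x)=\sum_{l=1}^r\delta_l1_{\{T_l\le\tau\}}(Q_{l-1}W_l)(T_l)+\sum_{i=1}^J\delta_{r+1,i}1_{\{T_{r+1,i}\le\tau\}}(Q_rI_{r+1,i})(T_{r+1,i}).\tag{3.1}$$
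Each replicate corrects the bias left by the previous ones. The last sum, which runs over the uncensored records of the last stream, makes a final correction.

Let $\bar V$ be the average of $V(x)$ over the sites in the window. Let $\bar V'$ be the same statistic computed from the pairs $(T_i,1-\delta_i)$. Let $\bar V^*$ be the same statistic computed from the pairs $(T_i^*,1)$, where $T_i^*=T_i$ if $T_i>\tau$, and $T_i^*$ is an independent uniform variable on $[0,\tau]$ otherwise. With the exponents $\sigma_1,\sigma_2$ of condition A3 below, we take
$$\hat\theta=\bar V\quad\text{if }\sigma_1\ge\sigma_2,\qquad\hat\theta=\bar V^*-\bar V'\quad\text{if }\sigma_1<\sigma_2.\tag{3.2}$$

When $r$ is allowed to grow with $n$, a simpler choice suffices. We compute the Nelson-Aalen estimator of $\Lambda_1(\tau|x)$ separately at each site in the window, and let $\hat\theta$ be the average.

### 3.2. Extrapolation to the extreme quantile

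In the tail, the window can be pooled. Let $R(t)$ be the number of its observations with $T_i\ge t$, and let
$$\hat A(t)=\sum_{i:\,x_i\in B(x_0,h)}\frac{\delta_i1_{\{\tau<T_i\le t\}}}{R(T_i)}.$$
Given a threshold $t_n>\tau$ and a constant $L>1$, let $1/\hat\gamma_1$ be the projection of $\hat A(t_n+1)-\hat A(t_n)$ onto $[1/L,L]$. Our Weissman-type estimator is
$$\hat q=e^{t_n}\left(\frac{\exp\{-\hat\theta-\hat A(t_n)\}}{\alpha_n}\right)^{\hat\gamma_1}.\tag{3.3}$$
By Jensen's inequality, averaging $\log\hat q$ over the auxiliary uniform variables does not increase the risk.

## 4. Asymptotic results

Fix $s,\gamma>0$, $\rho<0$, $\sigma_1,\sigma_2\in[0,1]$ and $L\ge4\max(\gamma,1/\gamma)$. Let $\mathcal P$ be the class of models that satisfy the following conditions for all $x,x'\in\mathcal X$.

**A1** For $t\ge\tau$, we have $L^{-1}\le\lambda_1(t|x)\le L$, $\ S(t|x)\ge L^{-1}e^{-t/\gamma}$, and
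$$|\lambda_1(t|x_0)-1/\gamma_1(x_0)|\le Le^{\rho t/\gamma}.$$

**A2** $\ |\Lambda_1(\tau|x)-\Lambda_1(\tau|x_0)|+\sup_{t\ge\tau}|\lambda_1(t|x)-\lambda_1(t|x_0)|\le L\|x-x_0\|^s$.

**A3** For each $j\in\{1,2\}$ with $\sigma_j>0$,
$$\sup_{t\le\tau}|\Lambda_j(t|x)-\Lambda_j(t|x')|\le L\|x-x'\|^{\sigma_j}.$$

Conditions A1 and A2 concern only the tail. In A1, $\gamma$ bounds the tail index of $Z$ from below and $\rho$ is a second-order parameter. Condition A3 concerns only the body, and $\sigma_j=0$ means that no regularity is assumed.

Write $\sigma_+=\max(\sigma_1,\sigma_2)$, $\sigma_-=\min(\sigma_1,\sigma_2)$ and
$$\sigma(r)=\sigma_++(r-1)\sigma_-,\qquad\kappa=\left(2+\frac ps+\frac1{|\rho|}\right)^{-1},\qquad\varepsilon_n=n^{-\kappa}.$$
The minimax risk is $\mathcal R_n=\inf_{\hat q}\sup_{\mathcal P}\mathbb E|\log(\hat q/q_n)|$. Our first result applies to any design.

**THEOREM 4.1.** *There are $c>0$ and $n_0$, depending only on $\mathcal P$, with the following property. If $n\ge n_0$, the sites are at least $\ell$ apart, with $0<\ell\le1$, and each carries at most $r$ observations, then*
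$$\mathcal R_n\ge c^r\ell^{\sigma(r)}.$$
*This bound already holds over the models in $\mathcal P$ for which, above $e^\tau$, both $F$ and $G$ are free of $x$ and exactly Pareto with index $2\gamma$. One may also impose either one of the following restrictions:*

*(a) both hazards are continuous and lie between $1/(4\gamma)$ and $3/(4\gamma)$;*

*(b) $\sup_h\omega(h)$ is smaller than a prescribed positive number, which may depend on $n$.*

The next theorem, our main result, shows that the exponent $\sigma(r)$ is exact.

**THEOREM 4.2.** *For the regular design with a fixed number $r\ge1$ of replicates,*
$$\mathcal R_n\asymp n^{-\kappa}\log(1/\alpha_n)+n^{-\sigma(r)/p}.$$
*This rate is attained by (3.2)-(3.3) with*
$$h=\varepsilon_n^{1/s},\qquad t_n=(\gamma/|\rho|)\log(1/\varepsilon_n).\tag{4.1}$$

For $\alpha_n=1/n$, the tail rate is therefore attainable if and only if $\sigma(r)\ge p\kappa$. If nothing is assumed on the body, no fixed $r$ gives uniform consistency, and $r$ has to grow.

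**THEOREM 4.3.** *Let $\sigma_1=\sigma_2=0$. There are $c_1,c_2>0$ such that, for regular designs with $r=r_n=n^{o(1)}$ replicates,*
$$n^{-\kappa}\log(1/\alpha_n)+e^{-c_1r}\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-\kappa}\log(1/\alpha_n)+e^{-c_2r}.$$
*In particular, for $\alpha_n=1/n$, the risk tends to zero if and only if $r_n\to\infty$. It does so at a polynomial rate if and only if $\liminf r_n/\log n>0$.*

We now turn to the method of [10]. A *window estimator* is any function of the unordered sample $\{(Z_i,\delta_i):x_i\in B(x_0,h_n)\}$, where $h_n\to0$ is nonrandom. This covers the Hill, moment and UH quantile estimators of [10], even if the number of order statistics is selected from that sample.

**THEOREM 4.4.** *For the regular design with a fixed number of replicates, every window estimator satisfies*
$$\sup_{\mathcal P}\mathbb E|\log(\hat q/q_n)|\gtrsim n^{-\sigma_+/(2\sigma_++p)}.$$

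For $\alpha_n=1/n$, window estimators thus lose a power of $n$ whenever $0<\sigma_+/(2\sigma_++p)<\kappa$. For example, take $p=s=1$, $\rho=-1$ and $\sigma_1=\sigma_2=1/10$. The exponent of a window estimator is at most $1/12$ for every $r$. The minimax exponent is $1/10$ for $r=1$, $1/5$ for $r=2$, and $1/4$ for $r\ge3$.

## 5. A counterexample under the oscillation condition

The unfavourable models in Theorem 4.1 change with $n$. To compare with a pointwise limit theorem, we need a single model.

**THEOREM 5.1.** *Consider any sequence of designs with at most $r$ observations per site, where $r$ is fixed. Let $\alpha_n\to0$ and $d_n\to0$ be positive sequences, let $\Omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $(\hat q_n)$ be any sequence of estimators. There is a model, not depending on $n$, such that:*

*(i) both hazards are continuous and positive in $t\in(0,\infty)$;*

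*(ii) for $t\ge1$, both cumulative hazards are free of $x$ and $\lambda_1=1$, while $\lambda_2(t|x)=1-e^{-t}$ for $t\ge2$;*

*(iii) $\omega(h)\le\Omega(h)$ for all $h>0$;*

*(iv) $\limsup_n\mathbb P\big(|\log(\hat q_n/q_n)|\ge d_n\big)\ge1/2$.*

We recall the statement of [10, Theorem 4.3]. Let $k$ be the number of upper order statistics used, and let $\beta$ be the Kaplan-Meier survival estimate at the $(k+1)$-th largest observation in the window. The theorem assumes conditions C1-C6 of [10]: absolute continuity, a second-order condition on $Z$, three conditions on the bias terms, and a von Mises condition on $Y$ with remainder $\bar\Delta$. It also requires $\alpha_n<\beta$ and conditions that are implied by
$$(m\beta)^2\omega(h_n)\to0,\qquad\frac{\sqrt k}{\sqrt{m\beta}\,\log(\beta/\alpha_n)}\to0,\qquad\sqrt k\,\bar\Delta(\beta,x_0)\to0.\tag{5.1}$$
Since $\beta$ is random, we read these as limits in probability. The conclusion is that $\sqrt k\,\log(\hat q/q_n)/\log(\beta/\alpha_n)$ is asymptotically normal.

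**COROLLARY 5.2.** *This statement is false, already for $p=1$ and the design $x_i=i/n$. It remains false if the estimator is replaced by any other.*

The gap lies in equation (6.7) of [10], where a result on uncensored order statistics is applied at the Kaplan-Meier level $\beta$. Our example does not affect the tail index results of [10].

## 6. Discussion and perspectives

Under censoring, regularity of the tail does not by itself determine how well a conditional extreme quantile can be estimated. The body contributes a separate term. Since $p\kappa<s$, this term can dominate only if the body is rougher in the covariate than the tail. The oscillation condition does not exclude this, because close quantile functions need not have close distribution functions when densities are large. For the same reason, restrictions (a) and (b) of Theorem 4.1 cannot in general be combined. When the covariate is controlled, replication is a remedy, provided that the estimator keeps track of the sites.

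Several questions remain. We have not treated exponents $\sigma_j>1$ or random designs, and the constants $c_1,c_2$ in Theorem 4.3 are not matched. The estimator (3.3) uses the constants of the class. It was built to attain the minimax rate, and its finite-sample behaviour has not been studied.

## Appendix: proofs of theorems

For the lower bounds we take $\gamma=1/2$. The general case follows by building the models with $\tau/(2\gamma)$ in place of $\tau$ and multiplying $\log Y$ and $\log C$ by $2\gamma$. Indeed, the models used for Section 4 have tail hazards in $[1/2,3/2]$ and $S\ge e^{-2t}$ for $t\ge\tau$. They satisfy the other inequalities in A1-A3 with as small a constant as we wish.

We use Le Cam's two-point bound in the following form. Suppose that $\log q_n$ is constant under each of two priors, and that the two values are $2D$ apart. If the two mixture laws of the data are at total variation distance $\mathrm{TV}$, then every estimator has maximal risk at least $D(1-\mathrm{TV})$. A bounded Kullback-Leibler divergence keeps $\mathrm{TV}$ away from one.

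The first lemma builds a change of cumulative hazard that $r$ replicates cannot detect.

**LEMMA A.1.** *Let $I=[t_0,t_0+4w]\subset[0,\infty)$ with $0<w\le1$, and let $0<\eta\le1/100$. Let $r,N\ge1$ and $K>r^2$ be integers, and put $b=\eta w/N$ and $a=b/K$. There are a number $D\ge\eta w2^{-r}ab^{r-1}$ and continuous functions $\lambda^A_{\xi,\varphi},\lambda^B_{\xi,\varphi}$, indexed by $\xi=\pm1$ and $\varphi\in\mathbb R$, which equal $1$ outside $I$, stay within $19\eta$ of $1$, and have the following properties.*

*(i) $\int_I(\lambda^A_{\xi,\varphi}-1)=\xi D$ and $\int_I(\lambda^B_{\xi,\varphi}-1)=-\xi D$.*

*(ii) For an absolute constant $c_0$ and all $t$,*
$$\Big|\int_0^t(\lambda^A_{\xi,\varphi}-1)\Big|\le c_0a,\qquad\Big|\int_0^t(\lambda^B_{\xi,\varphi}-1)\Big|\le c_0b,$$
*and both integrals are $c_0b$-Lipschitz in $\varphi$.*

*(iii) Suppose that the two hazards at a site are $\lambda^A_{\xi,\varphi}$ and $\lambda^B_{\xi,\varphi}$ on $I$, in either order, and are free of $(\xi,\varphi)$ elsewhere. Draw $\varphi$ uniformly on $[0,2\pi]$, and then at most $r$ independent observations. Their joint law does not depend on $\xi$.*

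**Proof.** Put $z=(t-t_0)/w$ and $\psi=2\pi Nz+\varphi$. Let $\chi:\mathbb R\to[0,1]$ be continuously differentiable, zero outside $(0,4)$ and equal to one on $[1,3]$, with $|\chi'|\le2$. Let $\zeta(z)=(1-|z-2|)_+$. Define
$$u(t)=\chi(z)(b\cos\psi+a\cos K\psi),\qquad v(t)=\eta\,\zeta(z)\cos((K+r-1)\psi),$$
$$\lambda^A=1+\frac{\xi v}{1-u},\qquad\lambda^B=1+\frac{u'-\xi v}{1-u}.$$
We have $|u|\le2\eta$, $|v|\le\eta$ and $|u'|\le(4+4\pi)\eta\le17\eta$. Hence both functions are within $19\eta$ of $1$. Their sum is the hazard of $S(t)=e^{-2t}(1-u(t))$, so the two components of the density of $(T,\delta)$ are
$$e^{-2t}(1-u+\xi v)\quad\text{and}\quad e^{-2t}(1-u+u'-\xi v).\tag{A.1}$$

*(i)* Since $\chi=1$ on the support of $\zeta$, we have $\lambda^A-1=\xi\eta\,\zeta(z)g(\psi)$, where
$$g(\psi)=\frac{\cos((K+r-1)\psi)}{1-b\cos\psi-a\cos K\psi}.$$
The integer translates of $\zeta$ sum to one, and $g(\psi)$ is $1$-periodic in $z$. Therefore $\int\zeta(z)g(\psi)\,dz$ equals the mean $\bar g$ of $g$, whatever $\varphi$ is.

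This mean is the coefficient of $e^{i(K+r-1)\psi}$ in $\sum_{j\ge0}(b\cos\psi+a\cos K\psi)^j$. Every term of the series has nonnegative Fourier coefficients, and the term $j=r$ contributes at least $(a/2)(b/2)^{r-1}$. We take $D=\eta w\bar g$. The claim for $\lambda^B$ follows from $\int_Iu'/(1-u)=0$.

*(ii)* Removing $a\cos K\psi$ from the denominator changes $g$ by $O(a)$. As a function of $z$, the ratio $\zeta(z)/(1-b\cos\psi)$ has supremum and total variation $O(1+Nb)=O(1)$. Moreover, $\cos((K+r-1)\psi)$ has a primitive in $z$ bounded by $1/(NK)$. Integration by parts gives
$$\Big|\int_0^t(\lambda^A-1)\Big|=O\big(\eta w\{a+1/(NK)\}\big)=O(a).$$
Since $\partial_\varphi g(\psi)=(2\pi N)^{-1}\partial_zg(\psi)$, another integration by parts bounds the $\varphi$-derivative of this integral by $O(\eta w/N)=O(b)$. Finally,
$$\int_0^t(\lambda^B-1)=-\log(1-u(t))-\int_0^t(\lambda^A-1),$$
and both $|u|$ and $|\partial_\varphi u|$ are at most $2b$.

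*(iii)* The total hazard over $I$ is $8w$ for all $(\xi,\varphi)$. Hence the density of one observation is (A.1) times a factor free of $(\xi,\varphi)$. As a function of $\varphi$, it has the form $f_0+\xi f_1$, where $f_0$ has frequencies in $\{0,\pm1,\pm K\}$ and $f_1$ has frequencies $\pm(K+r-1)$.

In a product of at most $r$ such densities, every term that is odd in $\xi$ has a frequency
$$n_1+Kn_2+(K+r-1)n_3,\qquad n_3\text{ odd},\quad|n_1|+|n_2|+|n_3|\le r.$$
Suppose that this frequency vanishes. Since $|n_1+(r-1)n_3|\le r^2<K$, we must have $n_2=-n_3$ and $n_1=-(r-1)n_3$. Then $|n_1|+|n_2|+|n_3|=(r+1)|n_3|>r$, a contradiction. All terms that are odd in $\xi$ thus integrate to zero. ∎

**Proof of Theorem 4.1.** Apply Lemma A.1 with $t_0=0$, $w=\min(1,\tau/8)$ and
$$N=\lceil\ell^{-\sigma_-}\rceil,\qquad K=(r^2+1)\lceil\ell^{\sigma_--\sigma_+}\rceil.$$
Then
$$\frac{\eta w}2\ell^{\sigma_-}\le b\le\eta\ell^{\sigma_-},\qquad\frac{\eta w}{4(r^2+1)}\ell^{\sigma_+}\le a\le\eta\ell^{\sigma_+},$$
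so $D\ge c^r\ell^{\sigma(r)}$ with $c=c(\eta,w)>0$.

Assign $\lambda^A$ to the variable with exponent $\sigma_+$ and $\lambda^B$ to the other one, and write $\boldsymbol\lambda_{\xi,\varphi}$ for the resulting pair $(\lambda_1,\lambda_2)$. Give each site $y$ an independent uniform phase $\varphi_y$. Put $g_y(x)=(1-2\|x-y\|/\ell)_+$ and define the hazards at $x\in\mathcal X$ by
$$\boldsymbol\lambda(\cdot|x)=\boldsymbol\lambda_{\xi,0}+\sum_yg_y(x)\big(\boldsymbol\lambda_{\xi,\varphi_y}-\boldsymbol\lambda_{\xi,0}\big).\tag{A.2}$$
At most one weight is nonzero at each $x$. Hence (A.2) is a convex combination, and (a) holds.

For every $\sigma\in(0,1]$, we have $\sum_y|g_y(x)-g_y(x')|\le4(\|x-x'\|/\ell)^\sigma$. By Lemma A.1(ii), condition A3 holds with constant $8c_0\eta$, which is at most $L$ for small $\eta$. By Lemma A.1(i), the two cumulative hazards equal $t+\xi D$ and $t-\xi D$ for all $x$ and all $t\ge4w$. Thus A1 and A2 hold, and the tails are as announced.

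For large $n$, $\log q_n$ equals $\log(1/\alpha_n)+D$ for one sign and $\log(1/\alpha_n)-D$ for the other. By Lemma A.1(iii) and the independence of the phases, the two mixture laws of the whole sample coincide. The maximal risk is therefore at least $D$.

For (b), replace $(\log Y,\log C)$ by $(\Phi(\log Y),\Phi(\log C))$, where $\Phi$ is an increasing diffeomorphism of $[0,\infty)$ that equals the identity on $[\tau,\infty)$. This preserves A1-A3, the target, and the equality of the mixtures. The log-quantile of a given order is either free of $x$ or lies in $[0,\Phi(4w)]$ for all $x$. It suffices to take $\Phi(4w)$ small. ∎

For the upper bounds, we use (4.1) and put $\nu=1-L^{-1}e^{-\tau/\gamma}\in(0,1)$, so that $S\ge1-\nu$ on $[0,\tau]$. When $r=n^{o(1)}$, the ratio $h/\ell$ grows polynomially. Consequently,
$$m\asymp nh^p,\qquad me^{-t_n/\gamma}\asymp\varepsilon_n^{-2},\tag{A.3}$$
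and, for large $n$, all sites used in (3.1) exist and lie in $B(x_0,2h)$.

**LEMMA A.2.** *Let $r$ be fixed, and let $S\ge1-\nu$ on $[0,\tau]$ at all sites. Suppose that, for some $a,b\lesssim1$, all sites $x$ in the window and all $1\le k\le(r+1)J$,*
$$\sup_{t\le\tau}|\Lambda_1(t|x^{(k)})-\Lambda_1(t|x)|\le ka,\qquad\sup_{t\le\tau}|S(t|x^{(k)})-S(t|x)|\le kb.$$
*Then $|\mathbb EV(x)-\Lambda_1(\tau|x)|\lesssim ab^{r-1}+1/n$ and $\operatorname{Var}\bar V\lesssim1/m$.*

**Proof.** Write $S,\Lambda$ for $S(\cdot|x),\Lambda_1(\cdot|x)$. Write $S_{l,i},\Lambda_{l,i}$ for the same functions at the $i$-th site of stream $l$. On $[0,\tau]$, the function $P_{l,i}=\prod_{j\le i}(1-S_{l,j})$ is nondecreasing and at most $\nu^i$. Put
$$\pi_{l,i}=P_{l,i-1}S_{l,i}=P_{l,i-1}-P_{l,i},\qquad e_l=1-S\,\mathbb EW_l.$$
Since $\mathbb EW_l=\sum_{i\le J}P_{l,i-1}$ and $\sum_{i\le J}\pi_{l,i}=1-P_{l,J}$,
$$e_l=P_{l,J}+\sum_{i=1}^JP_{l,i-1}(S_{l,i}-S),\qquad\text{so that}\quad\sup|e_l|\lesssim b+\nu^J.$$

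Let $\|f\|_*$ be the supremum of $|f|$ plus its total variation on $[0,\tau]$. This norm is submultiplicative. Both $S$ and $\mathbb EW_l$ are monotone and bounded, so $\|e_l\|_*\lesssim1$. With $E=e_1\cdots e_r$, the product rule gives $\|E\|_*\lesssim(b+\nu^J)^{r-1}$. Also $\|\pi_{l,i}\|_*\lesssim\nu^i$, because $\pi_{l,i}$ is a difference of two monotone functions bounded by $\nu^{i-1}$.

The replicates and the streams are independent, so $\mathbb EQ_l=e_1\cdots e_l$. The first sum in (3.1) thus has mean
$$\sum_{l=1}^r\int_0^\tau e_1\cdots e_{l-1}(1-e_l)\,d\Lambda=\int_0^\tau(1-E)\,d\Lambda,$$
and the second has mean $\sum_i\int_0^\tau E\,\pi_{r+1,i}\,d\Lambda_{r+1,i}$. Therefore
$$\mathbb EV(x)-\Lambda(\tau)=\sum_{i=1}^J\int_0^\tau E\,\pi_{r+1,i}\,d(\Lambda_{r+1,i}-\Lambda)-\int_0^\tau E\,P_{r+1,J}\,d\Lambda.$$
Integration by parts gives $|\int_0^\tau f\,dg|\le\|f\|_*\sup|g|$ when $g(0)=0$. The bias is thus at most a constant times
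$$(b+\nu^J)^{r-1}\,a\sum_{i\ge1}i\nu^i+\nu^J\ \lesssim\ ab^{r-1}+1/n.$$

For the variance, let $J^*$ be the smallest $i$ such that every stream has a value above $\tau$ among its first $i$ members. Set $J^*=J$ if there is no such $i$. Then $\mathbb P(J^*>i)\le(r+1)\nu^i$. On $[0,\tau]$ we have $1\le W_l\le J^*$, and the last sum in (3.1) has at most $J^*$ nonzero terms. Hence $|V(x)|\le(r+1)(J^*)^{r+1}$.

Let $V^{[i]}(x)$ be computed with the streams cut after $i$ members. It obeys the same bound, and it equals $V(x)$ on $\{J^*\le i\}$. It follows that
$$\|V(x)\|_2\lesssim1,\qquad\|V(x)-V^{[i]}(x)\|_2\lesssim\nu^{i/4}.$$
When $k>(r+1)i$, the variables $V^{[i]}(x)$ and $V(x^{(k)})$ are independent. So the covariance of $V(x)$ and $V(x^{(k)})$ decays geometrically in $k$. Sites on different lines parallel to the first axis give independent statistics. Summing the covariances completes the proof. ∎

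**LEMMA A.3.** *For regular designs with $r=n^{o(1)}$ and any statistic $\hat\theta$, the estimator (3.3) satisfies, uniformly over $\mathcal P$,*
$$\mathbb E|\log(\hat q/q_n)|\lesssim\varepsilon_n\log(1/\alpha_n)+\mathbb E|\hat\theta-\theta|.$$
*Moreover, $\mathcal R_n\gtrsim\varepsilon_n\log(1/\alpha_n)$.*

**Proof.** For $\tau\le t\le t_n+1$, the variable $R(t)$ is a sum of independent indicators, and $\mathbb ER(t)\gtrsim\varepsilon_n^{-2}$ by A1 and (A.3). Hence
$$\mathbb E\frac1{R(t)+1}=\int_0^1\mathbb Ez^{R(t)}dz\le\int_0^1e^{-(1-z)\mathbb ER(t)}dz\lesssim\varepsilon_n^2.$$
The same order bounds $\mathbb P(R(t)=0)$ and $\mathbb E[1_{\{R(t)>0\}}/R(t)]$.

Consider the increment of $\hat A$ over a subinterval of $[\tau,t_n+1]$ of length at most one. By the counting process decomposition [1], it is a martingale increment plus the integral of
$$\frac{1_{\{R(t)>0\}}}{R(t)}\sum_{i:\,x_i\in B(x_0,h)}1_{\{T_i\ge t\}}\lambda_1(t|x_i).$$
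The martingale increment has variance at most $L\int\mathbb E[1_{\{R>0\}}/R]\,dt\lesssim\varepsilon_n^2$. By A2, the integrand is within $L\varepsilon_n$ of $\lambda_1(t|x_0)$ when $R(t)>0$. So the increment estimates that of $\Lambda_1(\cdot|x_0)$ with mean absolute error $O(\varepsilon_n)$. Using A1 and $t_n\lesssim\log n$, we get
$$\mathbb E|\hat\gamma_1-\gamma_1(x_0)|\lesssim\varepsilon_n,\qquad\mathbb E|\theta+\hat A(t_n)-\Lambda_1(t_n|x_0)|\lesssim\varepsilon_n\log n.$$

For large $n$, A1 gives $\Lambda_1(t_n|x_0)\le\log L+(\kappa/|\rho|)\log n<\log n$. Thus $\log q_n>t_n$. Integrating the second-order bound in A1 yields
$$\log q_n=t_n+\gamma_1(x_0)\{\log(1/\alpha_n)-\Lambda_1(t_n|x_0)\}+O(\varepsilon_n).$$
Comparison with (3.3) proves the first claim, since $\hat\gamma_1\le L$.

For the second claim, take $\gamma=1/2$ and $\lambda_2=1$. Compare $\lambda_1=1$ with $\lambda_1=1-d(t,x)$, where $0\le d\le1/2$. For one observation at $x$, the Kullback-Leibler divergence is
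$$\int_0^\infty e^{-2t}\{-\log(1-d)-d\}\,dt\le\int_0^\infty e^{-2t}d(t,x)^2\,dt.\tag{A.4}$$
Choose $d(t,x)=\eta(\varepsilon_n-\|x-x_0\|^s)_+1_{\{t>t_n\}}$ with $\eta$ small. Both models belong to $\mathcal P$, because $\varepsilon_n\le e^{\rho t/\gamma}$ for $t\le t_n$. By (A.3), the total divergence is bounded. The two log-quantiles differ by at least $\eta\varepsilon_n\{\log(1/\alpha_n)-t_n\}$, and $t_n\le\frac12\log n$. The two-point bound concludes the proof. ∎

**Proof of Theorem 4.2.** The lower bound follows from Theorem 4.1 and Lemma A.3. For the upper bound, it suffices by Lemma A.3 to show that
$$\mathbb E|\hat\theta-\theta|\lesssim\varepsilon_n+\ell^{\sigma(r)}.\tag{A.5}$$
Let $\bar\Lambda_j$ be the average of $\Lambda_j(\tau|x)$ over the sites in the window. By A2, $|\bar\Lambda_1-\theta|\le L\varepsilon_n$. Also $m^{-1/2}+1/n\lesssim\varepsilon_n$.

By A3, Lemma A.2 applies with $a\asymp\ell^{\sigma_1}$ and $b\asymp\ell^{\sigma_-}$. This includes zero exponents, since the cumulative hazards are bounded on $[0,\tau]$. If $\sigma_1\ge\sigma_2$, then $ab^{r-1}\asymp\ell^{\sigma(r)}$, and (A.5) follows.

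Suppose now that $\sigma_1<\sigma_2$. Exchanging the roles of $Y$ and $C$ gives $\mathbb E|\bar V'-\bar\Lambda_2|\lesssim\varepsilon_n+\ell^{\sigma(r)}$.

On $[0,\tau]$, the variable $T^*$ has survival function $1-(t/\tau)(1-S(\tau|x))\ge1-\nu$. Its cumulative hazard at $\tau$ is $\Lambda_1(\tau|x)+\Lambda_2(\tau|x)$. By A2 for $\Lambda_1$ and A3 for $\Lambda_2$,
$$|S(\tau|x^{(k)})-S(\tau|x)|\lesssim k(\varepsilon_n+\ell^{\sigma_2}).$$
Lemma A.2 therefore applies to the pairs $(T_i^*,1)$ with $a\asymp b\asymp\varepsilon_n+\ell^{\sigma_2}$, and gives
$$\mathbb E|\bar V^*-\bar\Lambda_1-\bar\Lambda_2|\lesssim\varepsilon_n+\ell^{r\sigma_2}.$$
Since $r\sigma_2\ge\sigma(r)$, subtraction proves (A.5). ∎

**Proof of Theorem 4.3.** The lower bound again follows from Theorem 4.1 and Lemma A.3. For the upper bound, take for $\hat\theta$ the average of the sitewise Nelson-Aalen estimators.

Let $R_x(t)$ be the number at risk at site $x$. The error at that site is a centred martingale term minus $\int_0^\tau1_{\{R_x=0\}}\,d\Lambda_1(\cdot|x)$. The martingale term has variance
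$$\int_0^\tau\mathbb E[1_{\{R_x>0\}}/R_x]\,d\Lambda_1(\cdot|x)\lesssim1/r,$$
and the second term has mean $O(\nu^r)$. The $m/r$ sites are independent, so $\mathbb E|\hat\theta-\theta|\lesssim m^{-1/2}+\nu^r+\varepsilon_n$. Lemma A.3 gives the result. ∎

**Proof of Theorem 4.4.** Write $h=h_n$, and let $m$ be the number of observations in this window. Using (A.4) with $d=\frac12(m+1)^{-1/2}1_{\{t<\tau\}}$ shows that the maximal risk is $\gtrsim(m+1)^{-1/2}$. This settles the case where $h/\ell$ is below a large constant. Otherwise, the window contains $M\asymp(h/\ell)^p$ sites, with $M\ge3$, and $m\asymp nh^p$. Since
$$h^{\sigma_+}+(nh^p)^{-1/2}\gtrsim n^{-\sigma_+/(2\sigma_++p)},$$
it remains to prove a lower bound of order $h^{\sigma_+}$.

Number the sites in the window lexicographically, and give the $j$-th site the phase $2\pi j/M$. Each hyperplane orthogonal to the first axis contains $O((h/\ell)^{p-1})$ of these sites. Hence the ranks of two distinct sites $x,x'$ differ by $O(\|x-x'\|\ell^{-1}(h/\ell)^{p-1})$, and the phase is $O(1/h)$-Lipschitz. Extend it to a real function $\varphi(x)$ on $\mathcal X$ with the same Lipschitz constant.

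Apply Lemma A.1 with $t_0=0$, $w=\min(1,\tau/8)$, $K=2$, $N=\lceil h^{-\sigma_+}\rceil$ and its parameter $r$ equal to one. Use the hazards $(\lambda^A_{\xi,\varphi(x)},\lambda^B_{\xi,\varphi(x)})$ at $x$. By Lemma A.1(ii), the cumulative hazards at $x$ and $x'$ differ by $O(\eta h^{\sigma_+}\min(1,\|x-x'\|/h))$. For small $\eta$, both models $\xi=\pm1$ therefore belong to $\mathcal P$. Their log-quantiles differ by $2D\gtrsim h^{\sigma_+}$.

We use the following consequence of [9, Theorem 1.2(3)]. Let $P_1,\dots,P_m$ be laws with average $\bar P$, and suppose that $\chi^2(P_i\|P_j)\le\Delta$ for all $i,j$. If $\mathbb Q$ is the law of a uniformly permuted sample from $\bigotimes_iP_i$, then
$$\chi^2(\mathbb Q\,\|\,\bar P^{\otimes m})\le(1+\Delta)^{1+\Delta}-1.$$
Here the densities (A.1) are within a factor $1\pm20\eta$ of $e^{-2t}$, so $\Delta=O(\eta^2)$. Their nonzero frequencies in $\varphi$ are $\pm1$ and $\pm2$. Since $M\ge3$, their average over the window is $e^{-2t}$ for both signs. For small $\eta$, the two laws of the unordered sample are thus within total variation distance $1/2$. The maximal risk is at least $D/2$. ∎

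**Proof of Theorem 5.1.** We superpose infinitely many perturbations, as in the slow-rate arguments of [4].

For $j\ge1$, apply Lemma A.1 on $I_j=[2^{-j-1},2^{-j}]$ with $N=1$, $K=r^2+1$ and $\eta=1/100$. This gives numbers $D_j>0$ with $\sum_jD_j<1$. Choose increasing integers $n_j$ such that $d_{n_j}\le D_j$ and $\alpha_{n_j}\le e^{-2}$. Let $\mathcal X_j$ consist of $x_0$ and the sites of the design of size $n_j$. Let $\ell_j>0$ be a lower bound on the distances between distinct points of $\mathcal X_j$.

Draw independent uniform signs $\xi_j$ and phases $\varphi_{j,y}$, for $j\ge1$ and $y\in\mathcal X_j$. On $I_j$, define the hazards as in (A.2), with $\lambda^A$ assigned to $Y$, sign $\xi_j$, points $\mathcal X_j$, spacing $\ell_j$, and background phase $\varphi_{j,x_0}$ in place of $0$. These hazards are free of $x$ on $B(x_0,\ell_j/2)$. For $t\ge1/2$, put
$$\lambda_1=1,\qquad\lambda_2=1-e^{-t}\min(1,(t-1)_+).$$

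Finally, apply to $\log Y$ and $\log C$ a nonrandom increasing homeomorphism $\Phi$ of $[0,\infty)$. We choose it with a continuous positive derivative on $(0,\infty)$, equal to the identity on $[1,\infty)$, and such that $\Phi(2^{-j})\le\Omega(\ell_j/2)$ for all $j$. Every realization then satisfies (i) and (ii).

By Lemma A.1(i), the cumulative hazards at the endpoints of each $\Phi(I_j)$ are free of $x$. So the log-quantile of a given order is either free of $x$, or lies in one interval $\Phi(I_j)$ for all $x$. In the latter case, it is constant on $B(x_0,h)$ if $h\le\ell_j/2$. If $h>\ell_j/2$, it oscillates by at most $\Phi(2^{-j})\le\Omega(h)$. This proves (iii).

For $\alpha\le e^{-2}$,
$$\log q(\alpha,x_0)=\log(1/\alpha)-\sum_j\xi_jD_j.$$
Fix $j$ and condition on the signs and phases of the other intervals. By Lemma A.1(iii), the mixture law of the sample of size $n_j$ does not depend on $\xi_j$, whereas changing $\xi_j$ moves $\log q_{n_j}$ by $2D_j$. Hence $\mathbb P(|\log(\hat q_{n_j}/q_{n_j})|\ge d_{n_j})$ has prior mean at least $1/2$. By the reverse Fatou lemma, so does its upper limit in $j$. Some realization therefore satisfies (iv). ∎

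**Proof of Corollary 5.2.** Take $x_0=1/2$ and $h_n=n^{-1/2}$, so that $m\sim2\sqrt n$. Let $k=\lfloor m^{1/3}\rfloor$ and $\alpha_n=1/m$. Apply Theorem 5.1 to the given estimators, with $r=1$, $d_n=1/\log(n+1)$ and $\Omega(h)=e^{-1/h}$. We check the hypotheses of [10] for the resulting model.

Conditions C1 and C6 follow from (i) and (ii), and $\bar\Delta(\beta,x_0)=0$ whenever $\beta\le e^{-2}$. For $y\ge e^2$ and some constant $c>0$,
$$\mathbb P(Z>y)=cy^{-2}e^{-1/y},\qquad\mathbb P(\delta=1\mid Z=y)=(2-1/y)^{-1}.$$
The quantile of order $1-1/v$ of $Z$ is therefore $\sqrt{cv}-1/2+o(1)$. This gives C2, with second-order parameter $-1/2$ and auxiliary function $(cv)^{-1/2}/4$. The quantities in C3, C4 and C5 are all $O(\sqrt k\,\sqrt{k/m})$, and so tend to zero. The observations above $e$ are distributed as in an identically distributed sample, so the usual limit theorem for Hill's estimator also holds.

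Next, $k/m\le\beta\le1$, so $\alpha_n<\beta$ for large $n$. The first two expressions in (5.1) are at most $n^2e^{-\sqrt n}$ and $1/\log k$. For fixed $y>e$, with probability tending to one, $\beta$ is at most the product of the Kaplan-Meier factors over $(e,y]$. This product converges in probability to $e/y$. Hence $\beta\to0$ in probability, and the third expression in (5.1) vanishes with probability tending to one.

The stated conclusion would now give
$$\log(\hat q_n/q_n)=O_{\mathbb P}(k^{-1/2}\log m)=O_{\mathbb P}(n^{-1/12}\log n),$$
which contradicts (iv). ∎
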